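# Dimension-Free Barriers with Global Inexact Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which convex sets carry a barrier of dimension-free complexity when self-concordance is replaced by the global inexact oracle of Sun, Necoara and Tran-Dinh. Two constants of a bounded convex set $Q$ decide the question. The first, $A$, measures how far the symmetric parts $Q\cap(2x-Q)$ are from ellipsoids. The second, $B$, controls increasing chains of positive affine functions. In every dimension, the best complexity of an inexact barrier lies between $\max\{A,B\}/22$ and a fixed polynomial in $A$ and $B$. Such a barrier drives a path-following method to any target accuracy. The characterization is false for self-concordant barriers, and we find the exact threshold behind this failure. For every convex loss and every relative oracle accuracy, the optimal barrier parameter of a sublevel set of a sum of $n$ losses is either $1$ or of order $n$, and an explicit condition on the loss decides which. Hence every increase of the tolerated oracle error, however small, can lower the optimal parameter from order $n$ to $1$.

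## 1 Introduction

The problem studied in this paper is
$$R^\star:=\inf\{R(x): x\in Q\},\tag{1}$$
where $Q\subset\mathbb R^p$ is bounded, open and convex, and $R$ is a proper closed convex function that is finite somewhere on $Q$. Interior-point methods approach (1) through the composite functions $F_t:=f+tR$, where $f$ is a barrier for $Q$. A self-concordant barrier with parameter $\nu$ yields accuracy $\varepsilon$ in $O(\sqrt\nu\ln(1/\varepsilon))$ Newton steps. Every set has such a barrier with $\nu=O(p)$ [16], while the Euclidean ball has one with $\nu=1$. It is natural to ask which sets behave like the ball.

Sun, Necoara and Tran-Dinh [18] relaxed the two inequalities that characterize self-concordance by a relative error $\delta_0$ and an additive error $\delta_1$. They showed that the resulting function class is larger and still supports proximal Newton methods. We use their oracle as the definition of a barrier.

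**Why inexact barriers?** The relaxation has two benefits even when all computations are exact.

(i) *A geometric existence theory.* The sets that have good inexact barriers can be described without derivatives and without reference to the dimension.

(ii) *Smaller parameters.* The asymmetric least-squares ball $\{x\in\mathbb R^n:\|x_-\|_2^2+2\|x_+\|_2^2<1\}$ has an explicit inexact barrier with parameter $1$. We will see that each of its self-concordant barriers has parameter $\Omega(n)$.

**Related work:** The oracle of [18] is a second-order counterpart of the one in [4]. Path-following for composite objectives, and with inexact evaluations of self-concordant functions, appears in [19, 13]. Mehrotra and Sun [14] analyzed an interior-point method for constraints whose Hessians at different points are comparable, which is close to our Example 2. Two-sided quadratic bounds in a point-dependent metric are used for Newton's method in [8, 6].

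The general existence theorems for barriers bound $\nu$ in terms of the dimension [16, 2, 3, 12]. Lower bounds come from corners of the set [16, Proposition 2.3.6] and from cross-ratios [7]; see [20] for a recent exact value in dimension three. It is classical that a small $\nu$ forces $Q\cap(2x-Q)$ to be nearly ellipsoidal [16, Proposition 2.3.2]. We know of no earlier geometric condition that is both necessary and sufficient, uniformly in the dimension.

The closest lower bound to ours is due to Bubeck, Cohen, Lee and Li [1]. They proved that *symmetric* self-concordant barriers for the $\ell_q^n$ ball, $q\ne2$, have parameter $\widetilde\Omega(n)$, and conjectured that symmetry is not needed.

**Our approach and contribution:** We construct a potential from chains, in the manner of Rockafellar's theorem on cyclic monotonicity [17] and of Enflo's renorming theorem [5]. We then smooth it in a metric that may vary arbitrarily from point to point. This step adapts ideas from Lasry–Lions regularization [11] and from the regularity of convex envelopes [9]. It leaves an error of second order, which the oracle absorbs. The results are the following.

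(a) An inexact barrier supports path-following with no error floor, even though its accuracies stay fixed (Theorem 1).

(b) Our main result: the optimal complexity of an inexact barrier for an arbitrary bounded convex set is polynomially equivalent to $\max\{A,B\}$, with constants independent of the dimension (Theorem 2).

(c) For sums of convex losses, the optimal parameter at each relative accuracy is either $1$ or $\Theta(n)$, with an exact criterion (Theorem 3). Therefore (b) fails for self-concordant barriers.

Two limitations should be kept in mind. Like the universal barrier, the barrier in (b) comes with no efficient evaluation procedure, and our exponents are large. Also, the lower bounds concern barriers, not the running time of every algorithm.

**Paper organization:** Section 2 defines inexact barriers and the two constants. Section 3 gives examples, and Section 4 analyzes the method. Sections 5 and 6 prove (b) and (c). Most lemmas are proved in the appendix.

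## 2 Barriers with Global Inexact Oracles

### 2.1 Basic notations and terminologies

Let $\omega(\tau):=\tau-\ln(1+\tau)$ and $\omega_*(\tau):=-\tau-\ln(1-\tau)$. For nonnegative arguments in their domains,
$$\frac{\tau^2}{2(1+\tau)}\le\omega(\tau)\le\frac{\tau^2}2\le\omega_*(\tau),\qquad \omega(\lambda)=\max_{0\le\tau<1}\{\lambda\tau-\omega_*(\tau)\},$$
and the maximum is attained at $\tau=\lambda/(1+\lambda)$. For differentiable $\Psi$, write $D_\Psi(x;h):=\Psi(x+h)-\Psi(x)-\langle\nabla\Psi(x),h\rangle$. A *Euclidean (semi)norm* is the square root of a positive (semi)definite quadratic form.

The set $Q$ is always nonempty, open and convex. If it is bounded, let $\mathcal L$ be the set of affine functions with positive infimum on $Q$. For $x\in Q$ define the norm
$$\sigma_x(h):=\inf\{s>0:x\pm h/s\in Q\}=\sup_{k\in\mathcal L}\frac{|k(x+h)-k(x)|}{k(x)}.\tag{2}$$
The equality follows from separation. If $s:=\sigma_x(y-x)<1$ and $\phi$ is positive and concave on $Q$, then
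$$(1-s)\phi(x)\le\phi(y)\le(1+s)\phi(x),\qquad (1-s)\sigma_y\le\sigma_x\le(1+s)\sigma_y.\tag{3}$$
The first pair follows from concavity on the line through $x$ and $y$. The second follows by applying the first to each $k$ in (2).

### 2.2 Inexact barriers

For $\delta_0\in[0,1)$ put
$$\mu:=\frac{1-\delta_0}{1+\delta_0},\qquad\kappa:=\mu^{-2},\qquad\|h\|_x:=(1+\delta_0)\langle H(x)h,h\rangle^{1/2}.$$

**Definition 1 (Global inexact oracle [18]).** A triple $(\tilde f,g,H)$ is a $(\delta_0,\delta_1)$-oracle of a convex function $f$ with domain $Q$ if, whenever $x\in Q$ and $\|h\|_x<1$, we have $x+h\in Q$ and
$$\omega(\mu\|h\|_x)\le f(x+h)-\tilde f(x)-\langle g(x),h\rangle\le\omega_*(\|h\|_x)+\delta_1.\tag{4}$$

We allow $H(x)\succeq0$. For bounded $Q$, the domain condition gives $\|\cdot\|_x\ge\sigma_x$, so $H(x)\succ0$ as in [18], and we write $\|\cdot\|_x^*$ for the dual norm. Taking $h=0$ gives $\tilde f\le f\le\tilde f+\delta_1$. If $\delta_1=0$, then $f$ is differentiable and $g=\nabla f$.

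**Definition 2 (Inexact barrier).** Let $\nu,\kappa\ge1$. A closed convex function $f$ with domain $Q$ is a $(\nu,\kappa,\delta_1)$-*barrier* if it has an oracle (4) with these values of $\kappa$ and $\delta_1$, and $e^{-f/\nu}$ is concave on $Q$. It is *admissible* if $\delta_1\le10^{-5}\kappa^{-2}$. We set
$$\chi(Q):=\inf\{\kappa\nu: Q\text{ has an admissible }(\nu,\kappa,\delta_1)\text{-barrier}\},$$
$$\nu_\kappa(Q):=\inf\{\nu:Q\text{ has a }(\nu,\kappa,0)\text{-barrier}\}.$$

For twice differentiable $f$, concavity of $e^{-f/\nu}$ is the usual condition $\nabla f\nabla f^\top\preceq\nu\nabla^2f$. Closedness means that $f\to\infty$ at $\partial Q$.

### 2.3 Two geometric constants

For $\ell,k\in\mathcal L$ let $\rho(\ell,k):=\ln\sup_Q(k/\ell)$.

**Definition 3.** Let $Q$ be bounded.

(a) The *ellipticity* $A(Q)$ is the least $A$ such that each $x\in Q$ has a Euclidean norm $|\cdot|_x$ with $\sigma_x\le|\cdot|_x\le A\sigma_x$.

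(b) The *chain constant* $B(Q)$ is the least $B$ such that every finite chain $\ell_0\le\ell_1\le\dots\le\ell_T$ in $\mathcal L$, ordered pointwise on $Q$, satisfies
$$\sum_{i=1}^T\rho(\ell_{i-1},\ell_i)\le B\,\rho(\ell_0,\ell_T).\tag{5}$$

Both constants are affine invariants and are at least $1$. The second counts the directions in which a positive affine function can grow independently. On the cube $(0,1)^p$, the chain $\ell_i=\epsilon+x_1+\dots+x_i$ with $\epsilon\to0$ gives $B\ge p$.

### 2.4 Properties of inexact barriers

The next three lemmas are proved in Appendices A.1–A.3.

**Lemma 1.** *Let $f$ be a $(\nu,\kappa,\delta_1)$-barrier, $x,y\in Q$ and $\xi\in\partial f(x)$.*

(a) $\langle\xi,y-x\rangle\le f'(x;y-x)\le\nu$. *This uses only the concavity of $e^{-f/\nu}$.*

*If $Q$ is bounded and $f$ is admissible, then also:*

(b) $\|g(x)\|_x^*\le2\sqrt\nu$.

(c) $\|y-x\|_x\le10\kappa\nu\,\big(2-\langle\xi,y-x\rangle/\nu\big)$.

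An inequality of the form (c) bounds both geometric constants.

**Lemma 2.** *Let $Q$ be bounded, and let $f$ be closed and convex with domain $Q$ and $e^{-f/\nu}$ concave. Suppose that each $x\in Q$ has a Euclidean norm $\|\cdot\|_x\ge\sigma_x$ such that*
$$\|y-x\|_x\le K\big(2-\langle\xi,y-x\rangle/\nu\big)\qquad\text{for all }y\in Q,\ \xi\in\partial f(x).\tag{6}$$
*Then $A(Q)\le2K$ and $B(Q)\le2K+2$.*

**Lemma 3.** *The existence of a $(\delta_0,0)$-oracle is preserved by affine substitutions and by adding affine functions. It is also preserved by partial minimization $F(x)=\min_sf(x,s)$, provided that the minimum is attained on every nonempty fiber. In that case $\nabla F(x)=\nabla_xf(x,s)$ at a minimizer $s$.*

## 3 Examples of Inexact Barriers

### 3.1 Example 1: Self-concordant barriers

A $\nu$-self-concordant barrier is a $(\nu,1,0)$-barrier [15, Theorems 4.1.5, 4.1.7, 4.1.8 and 4.2.4]. Hence $\nu_1(Q)$ is a lower bound on the parameter of every self-concordant barrier for $Q$. The universal barrier [16, Theorem 2.5.1], applied after factoring out any lines in $Q$, gives $\nu_\kappa(Q)=O(p)$ for every $\kappa$.

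### 3.2 Example 2: Logarithmic barriers without third derivatives

**Definition 4.** A convex function $\psi:\mathbb R^m\to\mathbb R$ is $\kappa$-*conditioned* if it is differentiable and each $u$ has a matrix $M(u)\succeq0$ with
$$\tfrac1{2\kappa}\langle M(u)h,h\rangle\le D_\psi(u;h)\le\tfrac12\langle M(u)h,h\rangle\qquad\text{for all }h\in\mathbb R^m.\tag{7}$$

The $1$-conditioned functions are exactly the convex polynomials of degree at most two.

**Lemma 4.** *If $\Psi$ is $\kappa$-conditioned and $b>\inf\Psi$, then $f:=-\ln(b-\Psi)$ is a $(1,\kappa,0)$-barrier for $\{\Psi<b\}$.*

*Proof.* The function $f$ is closed and $e^{-f}$ is concave. Fix $x$ and $h$, and put
$$d:=b-\Psi(x),\qquad\lambda:=\langle\nabla\Psi(x),h\rangle/d,\qquad\|h\|_x^2:=\lambda^2+\langle M(x)h,h\rangle/d.$$
The function $\varphi(\tau):=-\ln(1-\lambda\tau-\tau^2D_\Psi(x;h)/d)$ is the logarithmic barrier of a concave quadratic, so it is standard self-concordant. By (7), $\mu^2\|h\|_x^2\le\varphi''(0)\le\|h\|_x^2$. If $\|h\|_x<1$, then $1\in\operatorname{dom}\varphi$, which means that $\Psi(x+h)<b$. Moreover, $D_f(x;h)=\varphi(1)-\varphi'(0)$ lies between $\omega(\varphi''(0)^{1/2})$ and $\omega_*(\varphi''(0)^{1/2})$. This gives (4). ∎

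## 4 Path-Following Methods Using Inexact Barriers

Let $Q$ be bounded and let $f$ be an admissible barrier. Put $\eta:=\mu^2/25$ and $\gamma:=\eta/(3\sqrt\nu)$.

**The scheme:** Start from $x=x^0\in Q\cap\operatorname{dom}R$ and $t=t_0>0$. At each iteration compute
$$e_t(x):=\max_{\|h\|_x\le1}\big\{t(R(x)-R(x+h))-\langle g(x),h\rangle\big\}$$
and a maximizer $h$.

- If $e_t(x)>\eta$, replace $x$ by $x+\frac{e_t(x)}{1+e_t(x)}h$.
- Otherwise, stop if $t\ge3\nu/\varepsilon$, and replace $t$ by $(1+\gamma)t$ if not.

For linear $R$, the first case is the damped Newton step of [18].

**Theorem 1.** *Let $\Delta_0:=F_{t_0}(x^0)-\min F_{t_0}$. The scheme returns $x\in Q$ with $R(x)-R^\star\le\varepsilon$ after*
$$O\Big(\kappa^2\Delta_0+\kappa^2\sqrt\nu\,\ln\Big(2+\frac\nu{t_0\varepsilon}\Big)\Big)$$
*iterations, with at most one oracle call each.*

*Proof.* By (4) and the convexity of $R$,
$$F_t(x+\alpha h)\le F_t(x)-\alpha e_t(x)+\omega_*(\alpha)+\delta_1\qquad(0\le\alpha<1).$$
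So each update of $x$ decreases $F_t$ by at least $\omega(\eta)-\delta_1\ge\eta^2/3$.

Suppose that $e_t(x)\le2\eta$. For every $h$ with $\|h\|_x<1$, the left side of (4) gives
$$F_t(x+h)\ge F_t(x)-2\eta-\delta_1+\omega(\mu\|h\|_x).$$
Since $\omega(\mu/2)\ge\mu^2/12>2\eta+\delta_1$, a minimizer $x_t$ of $F_t$ satisfies
$$\|x_t-x\|_x\le\tfrac12,\qquad F_t(x)-F_t(x_t)\le2\eta+\delta_1.\tag{8}$$

If $e_t(x)\le\eta$, Lemma 1(b) gives $e_{(1+\gamma)t}(x)\le(1+\gamma)\eta+2\gamma\sqrt\nu\le2\eta$. By (8), each update of $t$ is therefore followed by at most $7/\eta$ updates of $x$. At most $3\Delta_0/\eta^2$ updates of $x$ precede the first update of $t$. This proves the iteration bound.

At termination, the definition of $e_t$, (8) and Lemma 1(b) give $t(R(x)-R(x_t))\le\eta+\sqrt\nu$. For $y\in Q$, the optimality of $x_t$ and Lemma 1(a) give $t(R(x_t)-R(y))\le f'(x_t;y-x_t)\le\nu$. Hence $R(x)-R^\star\le3\nu/t\le\varepsilon$. ∎

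With a nearly optimal barrier, $O(\chi(Q)^2)$ iterations thus halve the error bound. The next section determines $\chi(Q)$ up to a polynomial.

## 5 A Dimension-Free Universal Barrier

### 5.1 The characterization

**Theorem 2.** *There is an absolute constant $C$ such that, for every $p$ and every bounded $Q\subset\mathbb R^p$,*
$$\tfrac1{22}\max\{A(Q),B(Q)\}\le\chi(Q)\le C\,A(Q)^{14}B(Q)^{18}.$$
*The upper bound is achieved by a barrier with $\nu=1$.*

Write $A=A(Q)$ and $B=B(Q)$. Both are finite by Example 1 and Lemmas 1 and 2. Fix norms $|\cdot|_x$ as in Definition 3; no regularity in $x$ is assumed. The key lemma, proved in Appendix A.4, provides a strongly concave but possibly nonsmooth function.

**Lemma 5.** *Let $a:=10^{-10}A^{-2}B^{-9}$. There is a positive concave function $\phi$ on $Q$, tending to $0$ at $\partial Q$, such that for all $y,y'\in Q$,*
$$2\phi\big(\tfrac{y+y'}2\big)-\phi(y)-\phi(y')\ge a\,\phi(y)\min\{1,\sigma_y(y'-y)\}^2.\tag{9}$$

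*Proof of Theorem 2.* The lower bound follows from Lemma 1(c) and Lemma 2 with $K=10\kappa\nu$. For the upper bound, set $r:=10^{-12}a/A^6$ and $L:=32/r$.

**(a) Construction.** A *representation* of $x\in Q$ is a finite family $(\theta_i,y_i,h_i)$ with
$$\theta_i\ge0,\quad\sum_i\theta_i=1,\quad y_i\in Q,\quad\sigma_{y_i}(h_i)\le r,\quad x=\sum_i\theta_i(y_i+h_i).$$
Its *center* is $y:=\sum_i\theta_iy_i$, and its *value* is
$$\phi(y)+\sum_i\theta_i\phi(y_i)\big(1-L|h_i|_{y_i}^2\big).\tag{10}$$
Let $\Phi(x)$ be the supremum of these values. The sum in (10) will provide smoothness, and the first term will retain strong concavity.

Mixing representations shows that $\Phi$ is concave. For $k\in\mathcal L$ we have $|k(x)-k(y)|\le r\sum_i\theta_ik(y_i)=rk(y)$, so
$$\sigma_y(x-y)\le r.\tag{11}$$
The value (10) is at most $2\phi(y)$, and the trivial representation has value $2\phi(x)$. By (3),
$$2\phi\le\Phi\le2\phi/(1-r).$$
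In particular, $\Phi$ is positive and tends to $0$ at $\partial Q$.

**(b) Smoothness.** Fix $x$ and $d$ with $s:=\sigma_x(d)<1$. We claim that
$$2\Phi(x)-\Phi(x+d)-\Phi(x-d)\le\frac{2304A^2}r\,s^2\,\Phi(x).\tag{12}$$
By (3), the left side is at most $2s\Phi(x)$, so we may assume that $s\le r/12$.

Take any representation of $x$ whose value is at least $2\phi(x)\ge2(1-r)\phi(y)$. Let $\xi$ be a supergradient of $\phi$ at $y$. Bounding the midpoint value in (9) by the tangent plane gives
$$\phi(y_i)\le\phi(y)+\langle\xi,y_i-y\rangle-a\phi(y)\min\{1,\sigma_y(y_i-y)\}^2.$$
Averaging over $i$ and using (10), we obtain
$$\sum_i\theta_i\Big[a\phi(y)\min\{1,\sigma_y(y_i-y)\}^2+L\phi(y_i)|h_i|_{y_i}^2\Big]\le2r\phi(y).$$

Call $i$ *good* if $\sigma_y(y_i-y)\le\frac12$ and $|h_i|_{y_i}\le\frac r2$. For every other index, (3) shows that the bracket is at least $\phi(y)\min\{a/4,Lr^2/8\}\ge4r\phi(y)$. Hence the good indices have total weight $\Theta\ge\frac12$.

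For good $i$, (3) and (11) give $\sigma_{y_i}(d/\Theta)\le6s\le r/2$. Replacing each good $h_i$ by $h_i\pm d/\Theta$ therefore produces representations of $x\pm d$ with the same center. By the parallelogram law, the sum of their values falls short of twice the original value by
$$2L\sum_{i\text{ good}}\theta_i\phi(y_i)|d/\Theta|_{y_i}^2\le72LA^2s^2\phi(y)\le72LA^2s^2\Phi(x).$$
Taking the supremum over representations proves (12).

By (12) and concavity, $\Phi$ is differentiable. The quantity $E(d):=-D_\Phi(x;d)/\Phi(x)$ then satisfies
$$0\le E(d)\le E(d)+E(-d)\le2304A^2s^2/r.\tag{13}$$

**(c) Strong concavity up to order $r^2$.** Let $x':=x+d$, where again $s=\sigma_x(d)<1$. Take representations of $x$ and $x'$ that are optimal within $\epsilon$, with centers $y$ and $y'$. By (3) and (11),
$$\sigma_x(x-y)\le\frac r{1-r},\qquad\sigma_x(x'-y')\le\frac{2r}{1-r}.$$
Therefore $\sigma_y(y'-y)\ge(1-r)\sigma_x(y'-y)\ge s-4r$. Also $2\phi(y)\ge\Phi(x)-\epsilon$.

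Mix the two representations with equal weights, apply (9) to the first term of (10), and let $\epsilon\to0$. This gives
$$2\Phi(x+d/2)-\Phi(x)-\Phi(x+d)\ge\tfrac a2(s-4r)_+^2\,\Phi(x).$$
The left side is at most $E(d)\Phi(x)$ by concavity. Since $(s-4r)_+^2\ge s^2/2-16r^2$,
$$E(d)\ge as^2/4-8ar^2.\tag{14}$$

**(d) The oracle.** Put $\Lambda:=2400A^2/r$ and $f:=-\Lambda^{-1}\ln\Phi$. Then $f$ is closed and convex, and $e^{-f}=\Phi^{1/\Lambda}$ is concave.

Let $s\le\frac12$ and $\tau:=\Phi(x+d)/\Phi(x)-1$, so that $|\tau|\le s$ by (3). We have
$$\Lambda D_f(x;d)=E(d)+\tau-\ln(1+\tau),\qquad0\le\tau-\ln(1+\tau)\le s^2.$$
Together with (13) and (14), this yields
$$\frac{as^2}{4\Lambda}-\frac{8ar^2}\Lambda\le D_f(x;d)\le s^2.\tag{15}$$
Now define
$$\|d\|_x:=2|d|_x,\quad\kappa:=\frac{8A^2\Lambda}a,\quad\delta_1:=\frac{8ar^2}\Lambda,\quad\tilde f:=f-\delta_1,\quad g:=\nabla f.$$
If $\|d\|_x<1$, then $s<\frac12$ and $x+d\in Q$. Moreover,
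$$\omega(\mu\|d\|_x)\le\frac{2A^2s^2}\kappa=\frac{as^2}{4\Lambda},\qquad s^2\le\omega_*(\|d\|_x),$$
so (15) implies (4). Finally,
$$\delta_1\kappa^2=512\cdot2400\,A^6r/a<10^{-5},\qquad\kappa=\frac{19200A^4}{ar}=O(A^{14}B^{18}).$$
Thus $f$ is an admissible $(1,\kappa,\delta_1)$-barrier. ∎

### 5.2 Application to functions with round sections

Theorem 2 applies to constraints whose Hessians vanish, blow up or do not exist. The hypothesis below is an affine-invariant form of the round sections of Kovalev and Maldonado [10].

**Corollary 1.** *Let $\Psi:\mathbb R^p\to\mathbb R$ be convex and differentiable, with $Q=\{\Psi<1\}$ nonempty and bounded. Suppose that each section $\{h:D_\Psi(x;h)<t\}$, $x\in Q$, $t>0$, lies between $\mathcal E$ and $A_0\mathcal E$ for some open ellipsoid $\mathcal E$ centered at $0$. Then $\chi(Q)=O(A_0^{32})$.*

*Proof.* We apply Lemma 2 to $f=-\ln(1-\Psi)$ with $\nu=1$. Put $d:=1-\Psi(x)$ and $\xi:=\nabla\Psi(x)/d$. Then $x+h\in Q$ exactly when $D_\Psi(x;h)<\lambda d$, where $\lambda:=1-\langle\xi,h\rangle$.

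Let $|\cdot|$ be the gauge of the ellipsoid for $t=d/2$, and set $\|h\|_x^2:=|h|^2+4\langle\xi,h\rangle^2$. The open unit ball of this norm lies in $Q-x$, so $\|\cdot\|_x\ge\sigma_x$. If $x+h\in Q$, then $\lambda>0$, and convexity gives $|h|\le A_0\max\{1,2\lambda\}$. Hence $\|h\|_x\le(2A_0+2)(1+\lambda)$, which is (6). Theorem 2 completes the proof. ∎

As a concrete case, take $\Psi(x)=\sum_jw_j\|x-z_j\|_2^q$ with $w_j>0$ and $1<q<\infty$. The Bregman distance of $\|\cdot\|_2^q$ at $x$ is comparable to $(\|x\|_2+\|h\|_2)^{q-2}\|h\|_2^2$. It therefore changes by at most a factor $C_q$ when $h$ is rotated, and this property passes to sums. By convexity we can take $A_0=C_q$, whatever the dimension and the number of terms.

**Remark 1.** We do not know whether $B$ is bounded by a function of $A$, or whether Theorem 2 remains true with $\delta_1=0$.

## 6 A Sharp Threshold for the Oracle Accuracy

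We now fix $\kappa$ and take $\delta_1=0$. Given any convex $\psi:\mathbb R^m\to\mathbb R$ and $b>\inf\psi$, let
$$S_n:=\Big\{(x_1,\dots,x_n)\in(\mathbb R^m)^n:\sum_{i=1}^n\psi(x_i)<nb\Big\}.$$

**Theorem 3.** *For every $\kappa\ge1$, the following statements hold.*

(a) *If $\psi$ is $\kappa$-conditioned, then $\nu_\kappa(S_n)=1$ for all $n$.*

(b) *Otherwise there is $c=c(\psi,b,\kappa)>0$ such that $cn\le\nu_\kappa(S_n)\le O(mn)$ for all $n$.*

*Proof.* Part (a) is Lemma 4 with block-diagonal matrices. The upper bound in (b) is Example 1.

Suppose that no such $c$ exists. Since $\nu\ge1$, there is a sequence $n\to\infty$ along which $S_n$ has a $(\nu,\kappa,0)$-barrier $f$ with $\nu=\epsilon^3n$ and $\epsilon=\epsilon_n\to0$. We show that $\psi$ is $\kappa$-conditioned. We may assume that $\psi$ is not constant. Fix a closed ball $T\subset\mathbb R^m$ centered at $0$, and put $k:=\lceil\epsilon n\rceil$.

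**Step 1: Approximate subgradients.** Choose $u_0$ with $\psi(u_0)<b$, and a direction $e$ such that $\zeta(s):=\psi(u_0+se)\to\infty$ as $s\to+\infty$. Choose $s_0>0$ where $\zeta$ is differentiable and $\zeta(s_0)>b$. After rescaling $e$, we have $\zeta'(s_0)=1$. Define $\theta\in(0,1)$ by $\theta\zeta(s_0)+(1-\theta)\psi(u_0)=b$, and put $j:=\lfloor\theta n\rfloor$.

For large $n$, restrict $f$ to the points with $k$ free blocks $x=(x_1,\dots,x_k)$, then $j$ blocks equal to $u_0+se$, and all remaining blocks equal to $u_0$. Call the restriction $f(x,s)$. With $\Psi(x):=\sum_{i\le k}\psi(x_i)$, its domain is given by
$$\zeta(s)<\big[nb-(n-k-j)\psi(u_0)-\Psi(x)\big]/j.$$
The right side tends to $\zeta(s_0)$ uniformly on $T^k$. Thus the fiber over $x\in T^k$ is a nonempty interval whose right endpoint $Y(x)$ tends to $s_0$ uniformly.

We have $j[\zeta(Y(x))-\zeta(Y(x'))]=\Psi(x')-\Psi(x)=O(k)$. The difference quotients of the convex function $\zeta$ tend to $1$ near $s_0$. Therefore, uniformly for $x,x'\in T^k$,
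$$j\,[Y(x)-Y(x')]=\Psi(x')-\Psi(x)+o(k).\tag{16}$$

Let $F(x):=\min_s\{f(x,s)-\epsilon js\}$. The minimum is attained on each nonempty fiber. Indeed, fibers are bounded above and $f\to\infty$ at finite endpoints, while the concavity of $e^{-f/\nu}$ lets $f$ decrease at most logarithmically as $s\to-\infty$.

By Lemma 3, $F$ has a $(\delta_0,0)$-oracle, and $\nabla f(x,s)=(\nabla F(x),\epsilon j)$ at a minimizer $s<Y(x)$. Lemma 1(a), extended by continuity to the boundary point $(x',Y(x'))$, gives
$$\langle\nabla F(x),x'-x\rangle\le\nu+\epsilon j\,[Y(x)-Y(x')].$$
Since $\nu/\epsilon\le\epsilon k$, (16) yields, uniformly for $x,x'\in T^k$,
$$\langle\epsilon^{-1}\nabla F(x),x'-x\rangle\le\Psi(x')-\Psi(x)+o(k).\tag{17}$$

**Step 2: A slice of $F$ recovers $\psi$.** For $u\in T$ define
$$\Gamma(u,\xi):=\max_{u'\in T}\{\langle\xi,u'-u\rangle-\psi(u')+\psi(u)\}\ge0.$$
Maximizing (17) over $x'$ gives $\sum_{i\le k}\Gamma(x_i,\epsilon^{-1}\nabla_iF(x))=o(k)$, uniformly on $T^k$.

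Let $\pi$ be a probability measure on the rational points of $T$ that gives each of them positive mass. Average the last estimate over $x\sim\pi^{\otimes k}$. We find a block $i$, and values of the other blocks, such that the restriction $v_n$ of $F/\epsilon$ to block $i$ satisfies $\int\Gamma(u,\nabla v_n(u))\,d\pi(u)\to0$. Hence $\Gamma(u,\nabla v_n(u))\to0$ at every rational $u\in T$.

Take rational $u,u'\in\operatorname{int}T$, and put $z_l:=u+\frac lN(u'-u)$, with $N$ so large that $z_{N+1}\in T$. For $1\le l\le N$,
$$v_n(z_l)-v_n(z_{l-1})\le\langle\nabla v_n(z_l),z_{l+1}-z_l\rangle\le\psi(z_{l+1})-\psi(z_l)+o(1).$$
Sum over $l$, let $n\to\infty$, and then let $N\to\infty$. We obtain
$$\limsup_n\,[v_n(u')-v_n(u)]\le\psi(u')-\psi(u).$$
Exchanging $u$ and $u'$ gives convergence. After adding constants, $v_n\to\psi$ on a dense subset of $\operatorname{int}T$. By convexity the convergence is locally uniform on $\operatorname{int}T$ [17, Theorem 10.8].

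**Step 3: The limit of the oracle.** Fix $u\in\operatorname{int}T$. The gradients $\nabla v_n(u)$ are bounded, and so is $D_{v_n}(u;h)$ for each $h$ with $u+h\in\operatorname{int}T$. By Lemma 3, $\epsilon v_n$ has a $(\delta_0,0)$-oracle. Write its seminorm at $u$ as $\|h\|^2=\epsilon\langle M_nh,h\rangle$. Bregman distances do not decrease along rays, so
$$\omega\big(\mu\min\{\tfrac12,\|h\|\}\big)\le\epsilon D_{v_n}(u;h)=O(\epsilon).$$
Hence $\|h\|^2=O(\epsilon)$, and the matrices $M_n\succeq0$ are bounded.

Pass to a subsequence with $M_n\to M$ and $\nabla v_n(u)\to\xi$. Dividing (4) by $\epsilon$ and taking limits gives
$$\tfrac1{2\kappa}\langle Mh,h\rangle\le\psi(u+h)-\psi(u)-\langle\xi,h\rangle\le\tfrac12\langle Mh,h\rangle\qquad(u+h\in\operatorname{int}T).$$
In particular, $\psi$ is differentiable at $u$ and $\xi=\nabla\psi(u)$.

Finally, let the radius of $T$ tend to infinity. The matrices $M$ stay bounded by the left inequality, and any limit point satisfies (7). Thus $\psi$ is $\kappa$-conditioned. ∎

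The loss $u_-^2+Ku_+^2$ is $K$-conditioned. Its behavior at $u=0$ shows that it is not $\kappa$-conditioned for any $\kappa<K$. Theorems 2 and 3 now give the following.

**Corollary 2.** *Fix $K>1$ and let $E_n:=\{x\in\mathbb R^n:\|x_-\|_2^2+K\|x_+\|_2^2<1\}$. Then $A(E_n),B(E_n)\le22K$, and*
$$\nu_\kappa(E_n)=1\quad\text{for }\kappa\ge K,\qquad\nu_\kappa(E_n)=\Theta(n)\quad\text{for each fixed }\kappa<K.$$

Thus no function of $A$ and $B$ bounds the optimal self-concordant parameter. On $E_n$, Theorem 1 with the explicit barrier of Lemma 4 halves the error bound in $O(K^2)$ steps. The classical guarantee is of order at least $\sqrt n$ steps, for every self-concordant barrier.

**Remark 2.** The Huber loss, the logistic loss, and $|u|^q$ with $q\ge1$, $q\ne2$, are not $\kappa$-conditioned for any $\kappa$. Their sets $S_n$ therefore need parameter $\Theta(n)$ at every fixed relative accuracy. The special case $\kappa=1$, $\psi=|u|^q$ contains the statement conjectured in [1].

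## A Proofs of the Technical Results

### A.1 The proof of Lemma 1: Properties of inexact barriers

(a) Concavity gives $0<e^{-f(y)/\nu}\le e^{-f(x)/\nu}\big(1-f'(x;y-x)/\nu\big)$.

(b) Let $\|h\|_x=\frac12$. Since $\omega_*(\frac12)+\delta_1\le0.2$, concavity and (4) give
$$e^{-f(x)/\nu}\ge\tfrac12\big(e^{-f(x+h)/\nu}+e^{-f(x-h)/\nu}\big)\ge e^{-(f(x)+0.2)/\nu}\cosh\big(\langle g(x),h\rangle/\nu\big).$$
Using $\cosh z\ge1+z^2/2$ and $e^{0.2/\nu}\le1+0.25/\nu$, we get $\langle g(x),h\rangle^2\le\nu/2$, which implies (b).

(c) As in [18, Lemma 1(c)], the right side of (4) gives $\langle\xi-g(x),h\rangle\le\omega_*(\|h\|_x)+\delta_1$ for $\|h\|_x<1$. Hence $\omega(\|\xi-g(x)\|_x^*)\le\delta_1$, and so $\|\xi-g(x)\|_x^*\le2\sqrt{\delta_1}$. For $\|h\|_x=\frac12$ it follows that
$$f(x+h)-f(x)-\langle\xi,h\rangle\ge\mu^2/12-\delta_1-\sqrt{\delta_1}\ge\mu^2/20.$$

Let $\tau:=\|y-x\|_x$. If $\tau<1$, the claim follows from (a). Otherwise take $h:=(y-x)/(2\tau)$ and $\xi'\in\partial f(x+h)$. Applying (a) at $x+h$, we obtain
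$$\langle\xi,h\rangle+\frac{\mu^2}{20}\le\langle\xi',h\rangle\le\frac\nu{2\tau-1}\le\frac\nu\tau.$$
Multiplying by $2\tau$ proves (c). ∎

### A.2 The proof of Lemma 2: Bounds on the geometric constants

If $\sigma_x(h)<1$, averaging (6) over $y=x\pm h$ gives $\|h\|_x\le2K$. Hence $A(Q)\le2K$.

For $\ell\in\mathcal L$ define
$$U(\ell):=\min_{x\in Q}\{f(x)/(2\nu)+\ln\ell(x)\}.$$
The minimum is attained at some $x$, and the concavity of $\ln\ell$ shows that $\xi:=-2\nu\nabla\ell/\ell(x)\in\partial f(x)$. For this subgradient,
$$2-\langle\xi,y-x\rangle/\nu=2\ell(y)/\ell(x),$$
and this number is at least $1$ by Lemma 1(a). If $k$ is affine and nonnegative on $Q$, then (2) and (6) give
$$k(y)\le\big(1+\sigma_x(y-x)\big)k(x)\le(2K+2)\,\ell(y)\,\frac{k(x)}{\ell(x)}.\tag{18}$$

Put $M:=\sup_Q(k/\ell)$. The function $s\mapsto U(\ell+sk)$ is concave and Lipschitz on $[0,1]$. If $x_s$ is the corresponding minimizer, then $k(x_s)/(\ell+sk)(x_s)$ is a supergradient at $s$. By (18), applied to $\ell+sk$, this supergradient is at least $\frac1{2K+2}\cdot\frac M{1+sM}$. Integrating gives
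$$U(\ell+k)-U(\ell)\ge\frac{\ln(1+M)}{2K+2}=\frac{\rho(\ell,\ell+k)}{2K+2}.$$
Sum this along a chain and use $U(\ell_T)-U(\ell_0)\le\rho(\ell_0,\ell_T)$. We obtain $B(Q)\le2K+2$. ∎

### A.3 The proof of Lemma 3: Operations on oracles

The first two operations are immediate from (4). For the third, let $z=(x,s)$ be a minimizer, so that $\nabla_sf(z)=0$. Then $\|h\|:=\min_v\|(h,v)\|_z$ is a Euclidean seminorm, and
$$F(x+h)-F(x)-\langle\nabla_xf(z),h\rangle=\inf_vD_f(z;(h,v)).$$
Let $\|h\|<1$. A vector $v$ attaining $\|h\|$ gives the domain condition and the upper bound in (4). Every $v$ has $\|(h,v)\|_z\ge\|h\|$, and $D_f(z;\cdot)$ does not decrease along rays. Hence $D_f(z;(h,v))\ge\omega(\mu\|h\|)$ for all $v$, which is the lower bound. ∎

### A.4 The proof of Lemma 5: A strongly concave function

**Step 1: A potential on affine functions.** For $\ell\in\mathcal L$ define
$$w(\ell):=\sup\Big\{\ell_0\exp\Big(\frac1B\sum_{i=1}^T\rho(\ell_{i-1},\ell_i)\Big)\Big\},$$
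where the supremum runs over all chains $\ell_0\le\dots\le\ell_T=\ell$ whose first element is a positive constant. By (5), $w(\ell)\le\sup_Q\ell$, and hence $w(1)=1$. Rescaling and extending chains shows that, for $t>0$ and affine $k\ge0$ on $Q$,
$$w(t\ell)=tw(\ell),\qquad w(\ell+k)\ge w(\ell)\big(1+\sup\nolimits_Q(k/\ell)\big)^{1/B}.\tag{19}$$

Set $\phi_0(x):=\inf_{\ell\in\mathcal L}\ell(x)/w(\ell)$. By (2), $\phi_0(x)\ge\big(1+\sup_{y\in Q}\sigma_x(y-x)\big)^{-1}>0$.

Given a boundary point, take an affine $k\ge0$ on $Q$ that vanishes there and has $\sup_Qk=1$. Testing $\ell=k(x)+k$ and using (19) gives $\phi_0(x)\le2k(x)^{1/B}$. Hence $\phi_0\to0$ at $\partial Q$.

**Step 2: Near-minimizers are central.** Put $N:=7B$. Call $\ell\in\mathcal L$ *central at* $x$ if
$$\frac{k(y)}{k(x)}\le N\frac{\ell(y)}{\ell(x)}\qquad\text{for all }k\in\mathcal L,\ y\in Q.\tag{20}$$
We claim that $\ell$ is central at $x$ whenever $\ell(x)/w(\ell)\le e^{1/B}\phi_0(x)$.

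Normalize $\ell(x)=k(x)=1$ and put $M:=\sup_Q(k/\ell)$. Testing $\ell+k/B$ in the definition of $\phi_0(x)$ gives
$$\phi_0(x)\le\frac{1+1/B}{w(\ell)(1+M/B)^{1/B}}\le\frac{e^{2/B}\phi_0(x)}{(1+M/B)^{1/B}}.$$
Thus $M\le(e^2-1)B\le N$, as claimed.

**Step 3: Adding curvature.** Consider all pairs $(z,\ell)$ with $\ell$ central at $z$ and $\ell(z)=1$. Taking $k=1$ in (20), and then using (2), we have for $y\in Q$
$$1\le N\ell(y),\qquad\sigma_z(y-z)\le N\ell(y).\tag{21}$$
With $c:=1/(4A^2BN^2)$, define
$$u_{z,\ell}(y):=\frac1{w(\ell)}\Big(\ell(y)-c\,\frac{|y-z|_z^2}{\ell(y)}\Big),\qquad\phi:=\inf_{(z,\ell)}u_{z,\ell}.$$
Each $u_{z,\ell}$ is concave. By (21), it lies between $(1-\frac1{4B})\ell/w(\ell)$ and $\ell/w(\ell)$. Together with Step 2, this gives
$$\big(1-\tfrac1{4B}\big)\phi_0\le\phi\le\phi_0.$$
So $\phi$ is positive and concave, and tends to $0$ at $\partial Q$.

**Step 4: The curvature estimate.** Fix $x$, and take $u=u_{z,\ell}$ with $u(x)$ sufficiently close to $\phi(x)$. Since $(1-\frac1{4B})^{-1}<e^{1/B}$, Step 2 shows that $\ell$ is central at $x$ as well. Taking $y=z$ in (20) gives
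$$\ell(x)\le N,\qquad\sigma_x\le\frac N{\ell(x)}\,\sigma_z.\tag{22}$$

Let $x\pm h\in Q$ and $y\in[x-h,x+h]$, so that $\ell(y)\le2\ell(x)$. Put $\lambda:=\langle\nabla\ell,h\rangle/\ell(y)$ and $v:=h-\lambda(y-z)$. Differentiation gives
$$-\langle\nabla^2u(y)h,h\rangle=\frac{2c\,|v|_z^2}{w(\ell)\,\ell(y)}.$$
Since $\langle\nabla\ell,v\rangle=\lambda$ and $\ell(z)=1$, we have $|\lambda|\le\sigma_z(v)$. By (21),
$$\sigma_z(h)\le\big(1+N\ell(y)\big)\sigma_z(v)\le4N\ell(x)|v|_z.$$
Hence $\sigma_x(h)\le4N^2|v|_z$ by (22). Also $\ell(x)/w(\ell)\ge\phi(x)$ and $\ell(x)\le N$. Therefore
$$-\langle\nabla^2u(y)h,h\rangle\ge a_0\,\phi(x)\,\sigma_x(h)^2,\qquad a_0:=\frac c{16N^6}=\frac1{64\cdot7^8A^2B^9}.$$
Integrate along the segment, use $\phi\le u$, and let $u(x)\to\phi(x)$. We obtain
$$2\phi(x)-\phi(x+h)-\phi(x-h)\ge a_0\,\phi(x)\,\sigma_x(h)^2.$$

Finally, given any $y,y'\in Q$, take $x=(y+y')/2$ and $h=(y'-y)/2$, and put $s:=\sigma_y(y'-y)$. Then $\phi(x)\ge\phi(y)/2$, and (2) gives
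$$\sigma_x(h)=\sup_{k\in\mathcal L}\frac{|k(y')-k(y)|}{k(y')+k(y)}\ge\frac s{2+s}\ge\frac{\min\{1,s\}}3.$$
Since $a_0/18\ge a$, inequality (9) follows. ∎

## References

1. S. Bubeck, M. B. Cohen, Y. T. Lee, Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. STOC 2018. arXiv:1711.01328.
2. S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587.
3. S. Chewi. The entropic barrier is $n$-self-concordant. arXiv:2112.10947.
4. O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146, 2014.
5. P. Enflo. Banach spaces which can be given an equivalent uniformly convex norm. *Israel J. Math.* 13, 1972.
6. R. M. Gower, D. Kovalev, F. Lieder, P. Richtárik. RSN: Randomized subspace Newton. arXiv:1905.10874.
7. R. Hildebrand. A lower bound on the barrier parameter of barriers for convex cones. *Math. Program.* 142, 2013.
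8. S. P. Karimireddy, S. U. Stich, M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.
9. B. Kirchheim, J. Kristensen. Differentiability of convex envelopes. *C. R. Acad. Sci. Paris Sér. I* 333, 2001.
10. L. V. Kovalev, D. Maldonado. Mappings with convex potentials and the quasiconformal Jacobian problem. *Illinois J. Math.* 49, 2005.
11. J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 1986.
12. Y. T. Lee, M.-C. Yue. Universal barrier is $n$-self-concordant. arXiv:1809.03011.
13. D. Liu, Q. Tran-Dinh. An inexact interior-point Lagrangian decomposition algorithm with inexact oracles. arXiv:1904.09016.
14. S. Mehrotra, J. Sun. An interior point algorithm for solving smooth convex programs based on Newton's method. *Contemp. Math.* 114, 1990.
15. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
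16. Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
17. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
18. T. Sun, I. Necoara, Q. Tran-Dinh. Composite convex optimization with global and local inexact oracles. *Comput. Optim. Appl.*, 2020. arXiv:1808.02121.
19. Q. Tran-Dinh, A. Kyrillidis, V. Cevher. An inexact proximal path-following algorithm for constrained convex minimization. *SIAM J. Optim.* 24, 2014.
20. R.-J. Zhang, W. Fu, Y.-H. Dai. The optimal barrier parameter of the three-dimensional power cone. arXiv:2611.06404.
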